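# Asymmetric Parallel Tempering Optimizes RuggedLandscape with Fixed Barriers in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering runs Metropolis processes at different temperatures and lets them pass states to one another. Paixão, Pérez Heredia, Sudholt and Sutton gave an $O(n^2\log n)$ runtime bound for two replicas with asymmetric migration on the quadratic benchmark RuggedLandscape, whose energy barriers are $\delta_L<\delta_G$. We lower the exponent for every fixed choice of barriers. With a sufficiently cold first replica, a tuned second temperature and rare migration, the same algorithm finds the optimum in $O(n^{1+\delta_L/\delta_G}\log n)$ iterations with probability $1-o(1)$. Under the same condition on the first replica, we prove a matching lower bound for all second temperatures and all migration probabilities. We also show that the ability to copy a state is essential. For fixed barriers, the Metropolis algorithm, simulated annealing with any schedule and classical parallel tempering with any number of replicas all need $\Omega(n^{\delta_G/(\delta_G-\delta_L)})$ evaluations in expectation, which is polynomially more. When the barriers differ by $1/n$, these algorithms need exponential time, while suitably configured asymmetric migration needs $O(n^2\log n)$ iterations.

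## 1 Introduction

Parallel tempering [Swendsen and Wang, 1986; Geyer, 1991] is a Markov chain Monte Carlo (MCMC) method that is also widely used for optimization. It maintains several replicas of a search process. Hot replicas cross energy barriers, cold replicas keep good solutions, and occasional exchanges connect the two. A user has to decide how hot the hot replicas should be, how often the replicas should communicate, and whether states should be swapped or copied.

Paixão, Pérez Heredia, Sudholt and Sutton [Paixão et al.] began the runtime analysis of this method. Their benchmark RuggedLandscape is a quadratic unconstrained binary optimization (QUBO) problem made of $n/2$ independent bit pairs. Leaving the local optimum of a pair costs energy $\delta_L$, and leaving its global optimum costs $\delta_G>\delta_L$. Their main result, Theorem 5, concerns two replicas with *asymmetric* migration, in which one state may overwrite the other. It gives a runtime of $O(n^2\log n)$ when the first replica is cold, the second has inverse temperature $O(1)$, and the migration probability is constant. For $\delta_G=\delta_L+1/\ln n$, they contrast this with a lower bound of $\Omega(n^{\delta_L+1})$ for the Metropolis algorithm.

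In this paper we determine, for fixed barriers, the best runtime that their two-replica algorithm can achieve with a cold first replica. Here "cold" is condition (5) below, which for integer barriers follows from their assumption. Some condition of this kind is necessary: their theorem, as printed, fails when the barriers are extremely close (Proposition 1).

The table shows our results for constant $\delta_L<\delta_G$ and random initialization, with $\alpha=\delta_L/\delta_G$. The first bound holds with probability at least $1/2$, and the others with probability $1-o(1)$.

| Algorithm | Evaluations |
|---|---|
| Metropolis, simulated annealing, classical parallel tempering, at any temperatures | $\Omega(n^{1/(1-\alpha)})$ |
| Asymmetric, two replicas, first cold, other parameters as in [Paixão et al.] | $\Theta(n^2\log n)$ |
| Asymmetric, two replicas, first cold, other parameters optimal | $\Theta(n^{1+\alpha}\log n)$ |

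The upper bound in the second row is that of Paixão et al. The last row is our main result (Theorems 3 and 4). Its exponent is smaller than both others for every $\alpha\in(0,1)$. For example, $\delta_L=1$ and $\delta_G=2$ give $\Theta(n^{3/2}\log n)$.

The exponent has a simple explanation. After flipping one bit of a pair, the hot replica needs about $n$ steps to flip the other, so it should run undisturbed for about $n$ steps. It should not break an optimal pair during this time, which requires $e^{-\beta\delta_G}\approx 1/n$ at its inverse temperature $\beta$. It then crosses the lower barrier of a given pair with probability about $e^{-\beta\delta_L}\approx n^{-\alpha}$.

We also treat barriers that approach each other as $n$ grows. If $\delta_G-\delta_L=O(1/\log n)$, then two replicas with a cold first replica cannot beat order $n^2\log n$. Their advantage over the other algorithms, however, becomes much larger than previously shown. It is superpolynomial on the instance of Paixão et al. and exponential for $\delta_G=\delta_L+1/n$. In both cases it also holds against classical parallel tempering.

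### 1.1 Related Work

The benchmark, the asymmetric algorithm and the idea of treating the cold replica as elitist are due to [Paixão et al.]. Earlier, Wegener [2005] showed that simulated annealing can beat the Metropolis algorithm at every fixed temperature. His analysis already exploits the difficulty of separating weights that are close to each other. Wang, Zheng and Doerr [2024] analyzed the Metropolis algorithm on another benchmark with deceptive two-bit blocks.

For sampling, Woodard, Schmidler and Huber [2009] gave conditions under which parallel tempering mixes rapidly. Limitations of tempering were studied by Machta [2009] for golf-course landscapes, by Bhatnagar and Randall [2015] for mean-field models, and by Cain et al. [2023] for flat landscapes. These works study convergence to equilibrium. Our Theorem 2 bounds a hitting time and allows temperatures to depend on the whole history. Dong and Tong [2021] coupled gradient descent with a Langevin process, by swapping or by copying, and obtained bounds of the same order for both variants in fixed dimension.

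That copying can give exponential speedups is known from the "go with the winners" algorithms of Aldous and Vazirani [1994]. Lässig and Sudholt [2013] proved such a speedup for an island model with a tuned migration interval. Bendahi et al. [2025] showed that a hyper-heuristic can profit from accepting worsenings in phases of random length. Our work shares these themes. We also use three standard techniques: multiplicative drift [Doerr and Goldberg, 2013], exponential potentials [Hajek, 1982] and Poissonization [Mitzenmacher and Upfal, 2017].

## 2 Preliminaries

Let $n$ be even, and split $x\in\{0,1\}^n$ into $n/2$ consecutive bit pairs. A pair is *metastable* if it equals $00$, *stable* if it equals $11$, and *unstable* otherwise. We denote these types by $\mathsf M,\mathsf S,\mathsf U$ and their numbers in $x$ by $M(x),S(x),U(x)$.

**Definition 1** ([Paixão et al.]). *Let $\delta_L<\delta_G$ with $1\le\delta_L=O(1)$, where both values may depend on $n$. The function RuggedLandscape is*
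$$f(x)=\delta_G\,U(x)+(\delta_G-\delta_L)\,M(x).$$

This is a quadratic polynomial in the bits. Its unique global minimum is $1^n$, and all $2^{n/2}$ states without unstable pairs are local minima. Throughout, we write
$$\alpha=\delta_L/\delta_G,\qquad \gamma=1-\alpha,$$
so that $f=\delta_G(U+\gamma M)$. The *resolution* $\mu$ is the smallest positive difference between two values of $f$. For integer barriers, $\mu\ge1$. We write $z^+=\max\{z,0\}$.

Our upper bound uses the multiplicative drift theorem.

**Theorem 1** (Doerr and Goldberg, 2013). *Let $(X_t)$ take values in $\{0\}\cup[s_{\min},s_{\max}]$ with $s_{\min}>0$. Suppose that, given the history up to time $t$, the expectation of $X_t-X_{t+1}$ is at least $\delta X_t$, where $\delta>0$. Then for all $r>0$ the first time $\tau$ with $X_\tau=0$ satisfies*
$$\Pr\big(\tau>\lceil (r+\ln(s_{\max}/s_{\min}))/\delta\rceil\big)\le e^{-r}.$$

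If $X$ is a sum of independent indicator variables, the following bounds are standard [Mitzenmacher and Upfal, 2017, Chapter 4]:
$$\mathrm E[z^X]\le e^{(z-1)\mathrm E[X]}\quad\text{for } z>0, \tag{1}$$
$$\Pr(X\le m/2)\le e^{-m/8}\quad\text{for } 0\le m\le \mathrm E[X]. \tag{2}$$
Let $Y$ be a second such sum, independent of $X$. If $\mathrm E[X]\ge m$ and $\mathrm E[Y]\le m/4$, then Markov's inequality and (1) give
$$\Pr(X\le Y+1)\le 2\,\mathrm E[2^{Y-X}]\le 2e^{-m/4}. \tag{3}$$

## 3 MCMC Algorithms with and without Copying

A *Metropolis update* of $x$ at inverse temperature $\beta\ge0$ flips a uniformly random bit to obtain $y$. It then draws a uniform number in $[0,1]$ and moves to $y$ if this number is at most $e^{-\beta(f(y)-f(x))}$. All algorithms in this paper search by such updates. Unless stated otherwise, initial states are independent and uniformly random.

**Definition 2.** *A* copy-free algorithm *maintains $\kappa$ states. In each step it selects one of them and an inverse temperature, and applies a Metropolis update. Both choices may be random and may depend on $f$ and on everything that happened in earlier steps.*

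This class contains the Metropolis algorithm, simulated tempering, and simulated annealing with any schedule, including adaptive schedules and reheating. It also contains classical parallel tempering with any temperatures and any swap rule, because swapping two states amounts to swapping their temperatures. Initialization and $t$ updates cost $\kappa+t$ evaluations of $f$.

Algorithm 1 is the two-replica case of Algorithm 3 in [Paixão et al.]. It is not copy-free, since a migration can leave the same state in both replicas. Each iteration costs two evaluations.

> **Algorithm 1: Parallel Tempering with Asymmetric Migration**
>
> **Input:** states $x_1,x_2$; inverse temperatures $\beta_1\ge\beta_2\ge0$; migration probability $q\in(0,1]$.
>
> **Repeat:**
> 1. For $i=1,2$, apply a Metropolis update at $\beta_i$ to $x_i$.
> 2. With probability $q$, migrate. Put $(y_1,y_2)=(x_1,x_2)$ and, independently for $i=1,2$, set $x_i\leftarrow y_{3-i}$ with probability
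> $$\min\{1,\,e^{-\beta_i(f(y_{3-i})-f(y_i))}\}. \tag{4}$$

We call the first replica *cold* if, for some constant $\varepsilon>0$,
$$\beta_1\ge (2+\varepsilon)\ln(n)/\mu. \tag{5}$$

Paixão et al. assume $\beta_1\ge(2+\varepsilon)\ln n$, which implies (5) for integer barriers. Their proof treats every increase in energy as being at least $\delta_L$. This is true for bit flips, but a migration can raise the energy by a smaller amount such as $\delta_G-\delta_L$. The next proposition shows that, for general barriers, $\beta_1$ has to depend on the instance.

**Proposition 1.** *Let $\delta_L=1$, $\delta_G=1+2^{-n}$ and $\beta_1\le n^{O(1)}$. For all $\beta_2\le\beta_1$ and all $q$, Algorithm 1 finds the optimum within $2^{n/4}$ iterations only with probability $2^{-\Omega(n)}$.*

*Proof.* Consider first a run of $t$ iterations on the function $U$ in place of $f$. Complementing both bits of a pair preserves $U$, the neighborhood structure and the initial distribution. Hence all $2^{n/2}$ states without unstable pairs are equally likely to be visited. The run visits at most $2t+2$ states, so it visits $1^n$ with probability at most $(2t+2)2^{-n/2}$.

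Since $0\le f-U\le n2^{-n}$, replacing $U$ by $f$ changes each acceptance probability by at most $\beta_1n2^{-n}$. There are at most four acceptance tests per iteration. The two runs can therefore be coupled to agree except with probability $4t\beta_1n2^{-n}$. Taking $t=\lfloor 2^{n/4}\rfloor$ proves the claim. □

## 4 Runtime Analysis

For an inverse temperature $\beta$, put
$$\ell=e^{-\beta\delta_L},\qquad g=e^{-\beta\delta_G},\qquad N=ng/\ell .$$
Then $g\le\ell=g^\alpha\le1$ and $N\le n$. In one update, a given metastable pair becomes unstable with probability $2\ell/n$, and a given stable pair does so with probability $2g/n$. A given unstable pair becomes metastable or stable with probability $1/n$ each.

Fix a state $x$, and apply updates at the times of a Poisson process of rate $n$. Let $y(s)$ be the state at time $s$. The types of the pairs now evolve as *independent* continuous-time Markov chains with rates
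$$\mathsf M\to\mathsf U:\ 2\ell,\qquad \mathsf S\to\mathsf U:\ 2g,\qquad \mathsf U\to\mathsf M:\ 1,\qquad \mathsf U\to\mathsf S:\ 1 .$$
Let $p_s(a,b)$ denote their transition probabilities. We put $\bar s=\min\{s,1/\ell\}$ and $c_0=1/25$.

**Lemma 1.** *The following hold for every $\beta\ge0$.*

*(i) For all $s$, we have $1-p_s(\mathsf M,\mathsf M)\le2\ell\bar s$, $\;1-p_s(\mathsf U,\mathsf U)\le 2s$, $\;p_s(\mathsf M,\mathsf U)\le\ell$ and $p_s(\mathsf M,\mathsf S)\le\ell s^2$.*

*(ii) For $s\le1$, we have $p_s(\mathsf S,\mathsf U)\ge c_0gs$.*

*(iii) For $s\ge1$, we have $p_s(\mathsf U,\mathsf S)\ge c_0$, $\;p_s(\mathsf S,\mathsf S)\ge c_0$, $\;p_s(\mathsf M,\mathsf S)\ge c_0\ell\bar s$ and $p_s(\mathsf S,\mathsf M)\ge c_0g\bar s$.*

*(iv) For all $s$, we have $\mathrm E[M(y(s))]\ge c_0\min\{M(x),N/2\}$. For $s\ge1$, the same holds with $M(x)+U(x)$ in place of $M(x)$.*

*Proof.* The first two bounds in (i) follow from the exit rates. The function $u(s)=p_s(\mathsf M,\mathsf U)$ satisfies $u(0)=0$ and $u'\le2\ell-2u$, so $u(s)\le\min\{\ell,2\ell s\}$. The derivative of $p_s(\mathsf M,\mathsf S)$ is at most $u(s)$, which gives the last bound. For (ii), paths with exactly one jump contribute at least $2gse^{-2}$.

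Suppose that $s\le1/\ell$. The exit rates of $\mathsf M$ and $\mathsf S$ are at most $2\ell$. Thus the holding periods in these two types together contribute a factor of at least $e^{-2\ell s}\ge e^{-2}$ to the density of any path. In particular, $p_s(\mathsf M,\mathsf M)$ and $p_s(\mathsf S,\mathsf S)$ are at least $e^{-2}$.

Suppose in addition that $s\ge1$. An unstable pair makes its first jump within time $1/2$, and to a prescribed type, with probability $(1-e^{-1})/2$. Since $e^{-2}(1-e^{-1})/2\ge c_0$, both $p_s(\mathsf U,\mathsf M)$ and $p_s(\mathsf U,\mathsf S)$ are at least $c_0$. Next consider paths that jump to $\mathsf U$ during $[0,s/2]$, jump again within time $1/2$, and then stay. They give $p_s(\mathsf M,\mathsf S)\ge c_0\ell s$ and $p_s(\mathsf S,\mathsf M)\ge c_0gs$. This proves (iii) and (iv) for $s\le1/\ell$.

At $s=1/\ell\ge1$, these bounds yield $p_s(a,\mathsf S)\ge c_0$ and $p_s(a,\mathsf M)\ge c_0g/\ell$ for *every* type $a$. Conditioning on the type at time $s-1/\ell$ extends both inequalities to all $s>1/\ell$. This proves (iii) and (iv) for the remaining $s$. □

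### 4.1 Metropolis and Other Copy-Free Algorithms

A temperature that distinguishes metastable from stable pairs also makes barrier crossings rare. The following theorem shows that no way of changing or swapping temperatures avoids this conflict.

**Theorem 2.** *Consider any copy-free algorithm with $\kappa$ states on RuggedLandscape. For every real $k$ with $1\le k\le\delta_G/(\delta_G-\delta_L)$, it finds the optimum within $t$ updates with probability at most $(\kappa+t)(5k/n)^k$.*

*Proof.* Put $B=(5k/n)^k$. Minimizing over all $k>0$ shows that $B\ge e^{-n/(5e)}\ge(2/3)^{n/4}$. Define
$$w(x)=(1/3)^{M(x)}(2/3)^{U(x)}.$$
Then $w(1^n)=1$, and a uniformly random state has $\mathrm E[w]=(2/3)^{n/2}\le B$.

Consider an update at any $\beta$ of a state with counts $M,U,S$. Changing an unstable pair multiplies $w$ by $1/2$ or by $3/2$ with equal probability, so it contributes no drift. Changing a metastable pair multiplies $w$ by $2$, and changing a stable pair multiplies it by $2/3$. The expected increase of $w$ is therefore
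$$D=\frac{2w}{n}\Big(\ell M-\frac{gS}{3}\Big).$$

We claim that $D\le B$. If $S<n/4$, then $D\le w\le(2/3)^{n/4}\le B$. If $S\ge n/4$ and $D>0$, then $g/\ell<12M/n$. Using $g/\ell\le1$ and $k\le1/\gamma$, we get
$$\ell=(g/\ell)^{1/\gamma-1}\le(g/\ell)^{k-1}\le(12M/n)^{k-1}.$$
Since $w\le e^{-M}$ and $M^ke^{-M}\le(k/e)^k$, it follows that
$$D\le e^{-M}(12M/n)^k\le\big(12k/(en)\big)^k\le B.$$

Stop the algorithm when it finds the optimum. After $t$ steps, the sum of $w$ over all $\kappa$ states has expectation at most $(\kappa+t)B$. This sum is at least $1$ if the optimum has been found, so Markov's inequality completes the proof. □

**Corollary 1.** *Consider any copy-free algorithm on RuggedLandscape.*

*(a) For constant $\delta_L<\delta_G$, it needs $\Omega(n^{1/\gamma})$ evaluations with probability at least $1/2$. The exponent is exact, since the Metropolis algorithm at a suitable temperature needs $O(n^{1/\gamma}\log n)$ evaluations in expectation.*

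*(b) For $\delta_G=\delta_L+1/\ln n$, it needs at least $n^{(1-o(1))\delta_L\ln n}$ evaluations with probability $1-o(1)$.*

*(c) For $\delta_G\le\delta_L+1/n$ and $n\ge10$, it needs more than $2^{n/20}$ evaluations with probability at least $1-2^{-n/20}$.*

*Proof.* Apply Theorem 2 with $k=1/\gamma$ in (a), with $k=1/\gamma=\delta_L\ln n+1$ in (b), and with $k=n/10$ in (c).

For the upper bound in (a), take $\beta=\ln(n)/(\delta_G-\delta_L)$, so that $g\le g/\ell=1/n$ and $n/\ell=n^{1/\gamma}$. The stationary weights of $\mathsf M,\mathsf U,\mathsf S$ are proportional to $g/\ell,\,2g,\,1$. Hence $\mathsf S$ has stationary probability at least $1-3/n$.

By Lemma 1(iii), $p_{1/\ell}(a,\mathsf S)\ge c_0$ for all $a$. The total variation distance to stationarity thus shrinks by a factor $1-c_0$ in each period of length $1/\ell$. For some $s=O(\log(n)/\ell)$, the state $y(s)$ is therefore optimal with probability at least $(1-4/n)^{n/2}=\Omega(1)$, whatever the start. Repeating such phases gives $O(ns)$ expected updates. □

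### 4.2 Parallel Tempering: Upper Bound

From now on, $\ell$, $g$, $N$ and $y(s)$ refer to the inverse temperature $\beta_2$ of the second replica, which we call *hot*.

The *elitist process* is Algorithm 1 with the change that the first replica rejects every strictly worse state, both in updates and in migrations. Under (5), this alters each acceptance test with probability at most $e^{-\beta_1\mu}\le n^{-2-\varepsilon}$. Hence the two processes can be coupled to agree for $n^{2+\varepsilon/2}$ iterations with probability $1-o(1)$. We only use this coupling for $O(n^2\log^2n)$ iterations.

Divide the elitist process into *epochs* $j=0,1,\dots$, each ending with a migration. The length $L$ of an epoch satisfies $\Pr(L=k)=q(1-q)^{k-1}$ for $k\ge1$. Let $x_1^j,x_2^j$ be the states at the start of epoch $j$, and let $y_1^j,y_2^j$ be the states just before its migration. We write $\mathrm E_j$ for expectation given the history up to the start of epoch $j$.

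Within an epoch, the cold replica only changes unstable pairs, so
$$f(y_1^j)\le f(x_1^j),\qquad M(y_1^j)\ge M(x_1^j),\qquad U(y_1^j)\le U(x_1^j). \tag{6}$$
The migration acts as follows:
$$\begin{cases}x_1^{j+1}=y_2^j\ \text{ and }\ x_2^{j+1}\in\{y_1^j,y_2^j\}&\text{if } f(y_2^j)\le f(y_1^j),\\ x_1^{j+1}=x_2^{j+1}=y_1^j&\text{otherwise.}\end{cases} \tag{7}$$
Consequently,
$$f(x_1^{j+1})\le f(y_2^j)\qquad\text{and}\qquad f(x_1^{j+1})\le f(x_2^{j+1})\le f(y_1^j)\le f(x_1^j). \tag{8}$$

Epochs are linked to continuous time by a standard identity. Let $q<1$, and let $s$ be an independent exponential variable with mean $(1-q)/(qn)$. Integrating the Poisson probabilities shows that the number $L_0$ of updates leading to $y(s)$ satisfies
$$\Pr(L_0=k)=q(1-q)^k\qquad\text{for all } k\ge0. \tag{9}$$

Part (a) of the next theorem is the improved runtime bound. Part (b) is the bound of [Paixão et al.] under the corrected hypothesis (5). We include it because we need it for close barriers.

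**Theorem 3.** *Consider Algorithm 1 on RuggedLandscape, with arbitrary initial states and with $\beta_1$ satisfying (5). In each of the following cases, it finds the optimum within the stated number of iterations with probability $1-o(1)$.*

*(a) If $\gamma\ge1/\ln n$, $\;q=\Theta(\gamma/n)$ and $e^{-\beta_2\delta_G}=\Theta(\gamma/n)$, then $O(\gamma^{-1}n^{1+\delta_L/\delta_G}\log n)$ iterations suffice.*

*(b) If $q\in(0,1)$ is constant and $\beta_2=O(1)$, then $O(n^2\log n)$ iterations suffice.*

*Proof.* We analyze the elitist process. Let $h=U+\max\{\gamma,1/n\}M$. This function orders states exactly as $f$ does. Indeed, $h=f/\delta_G$ if $\gamma\ge1/n$, and otherwise both functions order states lexicographically by $(U,M)$. Hence (8) also holds for $h$.

Suppose that, for some $\lambda\in(0,1]$ and every state $x$, the result $y$ of $L$ hot updates from $x$ satisfies
$$\mathrm E\big[(h(x)-h(y))^+\big]\ge\lambda h(x). \tag{10}$$
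Consider the potential $\Phi_j=h(x_1^j)+h(x_2^j)$. For $j\ge1$ we have $h(x_1^j)\le h(x_2^j)$, so (8) gives
$$h(x_1^{j+1})\le\min\{h(x_2^j),h(y_2^j)\},\qquad h(x_2^{j+1})\le h(x_1^j).$$
It follows that $\Phi_j-\Phi_{j+1}\ge(h(x_2^j)-h(y_2^j))^+$, and so
$$\mathrm E_j[\Phi_j-\Phi_{j+1}]\ge\lambda h(x_2^j)\ge\lambda\Phi_j/2 .$$

Positive values of $\Phi_j$ lie in $[1/n,n]$. By Theorem 1, the optimum is found within $J=1+\lceil6\ln(n)/\lambda\rceil$ epochs with probability at least $1-1/n$. By (2), the first $\lceil2J/q\rceil$ iterations contain at least $J$ migrations with probability at least $1-e^{-J/4}=1-o(1)$. The runtime is therefore $O(\log(n)/(\lambda q))$. It remains to prove (10) with $\lambda=\Omega(n^{-\alpha})$ in case (a) and $\lambda=\Omega(n^{-2})$ in case (b).

*Case (a).* Here $h=U+\gamma M$. Since $1\le\gamma^{-\gamma}\le e^{1/e}$, we have
$$\ell=g^\alpha=\Theta(\gamma^{1-\gamma}n^{-\alpha})=\Theta(\gamma n^{-\alpha}).$$
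By (9), $\Pr(L=k)\ge\Pr(L_0=k)$ for all $k\ge1$, and zero updates give no gain. It thus suffices to prove (10) for $y(s)$, where $s$ is exponential with mean $(1-q)/(qn)=\Theta(1/\gamma)$. With probability $\Omega(1)$,
$$2/(c_0\gamma)\le s\le4/(c_0\gamma).$$
Fix such an $s$, and note that $s\ge1$. Let $\mathcal E$ be the event that no stable pair of $x$ changes up to time $s$. Then $\Pr(\mathcal E)\ge e^{-gns}=\Omega(1)$, and $\mathcal E$ is independent of all other pairs.

By Lemma 1, the contribution of an unstable pair to $h$ decreases in expectation by at least $p_s(\mathsf U,\mathsf S)\ge c_0$. That of a metastable pair decreases in expectation by
$$\gamma\,p_s(\mathsf M,\mathsf S)-\alpha\,p_s(\mathsf M,\mathsf U)\ \ge\ c_0\gamma\ell\bar s-\alpha\ell .$$
If $s\le1/\ell$, this is at least $2\ell-\alpha\ell\ge\ell$. If $s>1/\ell$, it is at least $c_0\gamma-\alpha\ell$. Because $\alpha n^{-\alpha}\le1/(e\ln n)$, we have $\alpha\ell=O(\gamma/\log n)$, so this is at least $c_0\gamma/2$ for large $n$. In both cases the decrease is $\Omega(\gamma n^{-\alpha})$. Summing over all pairs,
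$$\begin{aligned}\mathrm E\big[(h(x)-h(y(s)))^+\big]&\ge\Pr(\mathcal E)\,\mathrm E\big[h(x)-h(y(s))\mid\mathcal E\big]\\&=\Omega\big(U(x)+\gamma n^{-\alpha}M(x)\big)=\Omega\big(n^{-\alpha}h(x)\big).\end{aligned}$$

*Case (b).* With probability $qU(x)/n$, the epoch has one update, which makes an unstable pair stable. With probability $2q(1-q)\ell M(x)/n^2$, it has two updates, which make a metastable pair stable. Hence (10) holds with $\lambda=q(1-q)\ell/n^2=\Omega(n^{-2})$. □

**Corollary 2.** *Let the barriers be integers, and let $\beta_1\ge(2+\varepsilon)\ln n$ for a constant $\varepsilon>0$. With $q=1/n$ and $\beta_2=\ln(n)/\delta_G$, Algorithm 1 finds the optimum in $O(n^{1+\delta_L/\delta_G}\log n)$ iterations with probability $1-o(1)$. This bound is $O(n\log n)$ if $\delta_G=\Omega(\log n)$.*

*Proof.* We have $\mu\ge1$ and $\gamma\ge1/(\delta_L+1)=\Omega(1)$, so Theorem 3(a) applies. □

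### 4.3 Parallel Tempering: Lower Bound

We now show that, for constant barriers, no choice of $\beta_2$ and $q$ improves on Theorem 3(a) by more than a constant factor.

**Theorem 4.** *Let $\delta_G=O(1)$, and let $\beta_1$ satisfy (5). There is a constant $c>0$ such that, for all $\beta_2\in[0,\beta_1]$ and $q\in(0,1]$, Algorithm 1 with random initial states needs at least*
$$c\,\big(n\,e^{\beta_2\delta_L}+n^2e^{-\beta_2(\delta_G-\delta_L)}\big)\ln n\ \ge\ c\,n^{1+\delta_L/\delta_G}\ln n$$
*iterations to optimize RuggedLandscape, with probability $1-o(1)$.*

The proof shows that the number of metastable pairs falls slowly. The difficulty is that the hot replica can pay for breaking a metastable pair by resolving an unstable pair elsewhere. Lemma 2 bounds the help that unstable pairs give in one epoch. Lemma 3 bounds this help over the whole run. We use the notation
$$\eta=c_0/48,\qquad H=\eta N,\qquad \theta=\min\{1,1/(qn)\},\qquad \varphi(u)=\min\{\ell,u/N\}.$$

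**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Let $y$ be the result of $L$ hot updates from $x$. Let $K$ be an integer with $1\le K\le\min\{M(x),c_0H/2\}$, and put $Z=(K-M(y))^+/K$.*

*(a) If $M(x)>H$, then $\mathrm E[Z]\le4e^{-c_0H/8}$.*

*(b) If $M(x)\le H$, then*
$$\mathrm E\big[Z\cdot\mathbf 1\{f(y)\le f(x)\}\big]\le C\theta\big(1/N+\varphi(U(x))\big)+4e^{-c_0H/8}.$$

*Proof.* Use (9) with $\min\{q,1/2\}$ in place of $q$. Then $\Pr(L=k)\le4\Pr(L_0=k)$ for all $k\ge1$. Moreover, $\mathrm E[s]\le1/(qn)$, so $\mathrm E[\min\{1,s\}]\le\theta$. It therefore suffices to prove both bounds for $y=y(s)$ with fixed $s$, with $\min\{1,s\}$ in place of $\theta$ and without the factor $4$. Write $U=U(x)$.

Suppose that $M(x)>H$, or that $s\ge1$ and $U>H$. Then $\mathrm E[M(y)]\ge c_0H$ by Lemma 1(iv), and (2) gives $\Pr(Z>0)\le e^{-c_0H/8}$. This proves (a), and it proves (b) when $s\ge1$ and $U>H$.

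In the remaining cases $M(x)\le H$. Fix a set $A$ of $K$ metastable pairs of $x$. For $i\in A$, let $\mathcal E_i$ be the event that pair $i$ is not metastable in $y$, that $M(y)<M(x)$, and that $f(y)\le f(x)$. Then
$$Z\cdot\mathbf 1\{f(y)\le f(x)\}\le\frac1K\sum_{i\in A}\mathbf 1\{\mathcal E_i\},$$
so it suffices to show that
$$\Pr(\mathcal E_i)=O\big(\min\{1,s\}\,(1/N+\varphi(U))\big). \tag{11}$$
Note that $U\le H$ implies $S(x)\ge n/2-2H\ge n/4$.

*Case 1: $s\ge1$ and $U\le H$.* Let $X$ count the pairs that are stable in $x$ and metastable in $y$. Let $Y$ count the pairs other than $i$ that are metastable in $x$ but not in $y$. With $m=c_0ng\bar s/4$, Lemma 1 gives
$$\mathrm E[X]\ge m,\qquad \mathrm E[Y]\le2\ell\bar sH=2\eta ng\bar s\le m/4.$$
The event $\mathcal E_i$ implies $X\le Y+1$. By independence of the pairs and (3),
$$\Pr(\mathcal E_i)\le2\ell\bar s\cdot2e^{-m/4}=\frac{16}{c_0N}\,me^{-m/4}=O(1/N).$$

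*Case 2: $s<1$ and $U>\eta ng$.* Here $\varphi(U)\ge\eta\ell$, so $\Pr(\mathcal E_i)\le2\ell s=O(s\,\varphi(U))$.

*Case 3: $s<1$ and $U\le\eta ng$.* Here $U\le H$ and $\varphi(U)=U/N$. Let $X$ count the pairs that are stable in $x$ and unstable in $y$. By Lemma 1(ii), $\mathrm E[X]\ge m$, where now $m=c_0ngs/4$. Call a pair *improved* if its energy is lower in $y$ than in $x$. By Lemma 1(i), the expected number of improved pairs is at most
$$2sU+\ell s^2H\le3\eta ngs=m/4.$$
Each pair counted by $X$ costs $\delta_G$, and each improved pair gains at most $\delta_G$. Thus $f(y)\le f(x)$ requires at least $X$ improved pairs.

If $\mathcal E_i$ occurs, then either pair $i$ is stable in $y$, or it is unstable and some other pair $i'$ is improved. In both cases $X\le Y+1$, where $Y$ counts the improved pairs other than those just named. We take a union bound over $i'$ and use independence and (3) to obtain
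$$\Pr(\mathcal E_i)\le\big(\ell s^2+2\ell s\,(2sU+\ell s^2H)\big)\,2e^{-m/4}=2\ell s^2\,(1+4U+m/6)\,e^{-m/4}.$$
Since $\ell s=4m/(c_0N)$, this is $O(s(1+U)/N)$. This establishes (11) in all cases. □

**Lemma 3.** *In the elitist process, put $W_j=\varphi(U(x_1^j))\cdot\mathbf 1\{M(x_1^j)\le H\}$. For all initial states,*
$$\mathrm E\Big[\theta\sum_{j\ge0}W_j\Big]=O(1/\alpha).$$

*Proof.* Let $M_j$ and $U_j$ be the counts of $x_1^j$, and let $F_j=U_j+\gamma M_j$. By (8), $F_j$ is non-increasing.

During an epoch, the cold replica proposes a bit of a given pair with probability
$$1-\mathrm E\big[(1-2/n)^L\big]=\frac{2/n}{1-(1-q)(1-2/n)}\ge\frac{2}{qn+2}\ge\frac{2\theta}3 .$$
If the pair is unstable, the first such proposal makes it stable with probability $1/2$. No pair of the cold replica gains energy before the migration, and the migration does not increase its total energy. Hence $\mathrm E_j[F_j-F_{j+1}]\ge\theta U_j/3$.

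Consider the potential
$$\Psi(F)=\frac3N\min\{F,2H\}+9\ell\ln(1+F/H),$$
both of whose terms are non-decreasing. We claim that $\theta W_j\le\mathrm E_j[\Psi(F_j)-\Psi(F_{j+1})]$.

- If $M_j>H$, then $W_j=0$.
- If $M_j\le H$ and $U_j\le H$, then $F_j\le2H$. The first term of $\Psi$ decreases in expectation by at least $\theta U_j/N$.
- If $M_j\le H<U_j$, then $F_j+H\le3U_j$. The second term decreases by at least $9\ell(F_j-F_{j+1})/(3U_j)$, which has expectation at least $\theta\ell$.

Summing over $j$ bounds the expectation in the lemma by $\Psi(n/2)$. Since $1+n/(2H)\le n/H\le1/(\eta g)$, we have
$$\Psi(n/2)\le6\eta+9\ln(1/\eta)+9\ell\ln(1/g).$$
Finally, $\ell\ln(1/g)=\alpha^{-1}\ell\ln(1/\ell)\le1/(e\alpha)$. □

*Proof of Theorem 4.* Since $\delta_L\ge1$ and $\delta_G=O(1)$, we have $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$. The expression in parentheses in the theorem equals $(n/\ell)(1+ng)$. It is at least $n^{1+\alpha}$, because $1+ng\ge(ng)^\alpha=n^\alpha\ell$. It suffices to prove a lower bound of order $(n/\ell)\ln n$ when $ng\le1$, and of order $nN\ln n$ when $ng>1$.

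*The case $ng\le1$.* Call an update of either replica *open* if the uniform number in its acceptance test is at most $\ell$. As $\beta_1\ge\beta_2$, only open updates can change a metastable pair. By (2), at least $n/64$ pairs are metastable in both initial states with probability $1-o(1)$. Each of them stays metastable in both replicas until an open update proposes one of its bits.

By Chebyshev's inequality, the first $\lfloor n\ln(n)/(12\ell)\rfloor$ iterations contain at most $r=\lfloor n\ln(n)/4\rfloor$ open updates with probability $1-o(1)$. Open updates propose independent uniform bits. A given pair is missed by the first $r$ of them with probability $(1-2/n)^r=\Theta(n^{-1/2})$. These events are pairwise negatively correlated, since $(1-4/n)^r\le(1-2/n)^{2r}$. By Chebyshev's inequality again, one of the $n/64$ pairs is missed with probability $1-o(1)$. In that event the optimum has not been found.

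*The case $ng>1$.* Now $N=ng^\gamma>n^{\alpha_0}$. Put
$$c_1=\frac{\alpha_0}{1000\,C},\qquad T=\lfloor c_1nN\ln n\rfloor,\qquad J=\lceil2qT+\ln n\rceil .$$
As $T\le n^2\ln n$, we may analyze the elitist process. By (1) with $z=e$ and Markov's inequality, the first $T$ iterations contain fewer than $J$ migrations with probability at least $1-1/n$. By (2), both initial states have more than $n/16>H$ metastable pairs with probability $1-o(1)$. We fix such initial states.

We track the record number of metastable pairs in the cold replica. Define
$$K_0=\lfloor c_0H/2\rfloor,\qquad K_{j+1}=\min\{K_j,M(x_1^{j+1})\},\qquad Z_j=1-K_{j+1}/K_j,$$
with $Z_j=0$ if $K_j=0$.

*Step 1: progress in one epoch.* Let $j\ge1$. By (7), $x_2^j$ equals $x_1^j$ or $y_1^{j-1}$. By (6), there is thus an index $i\in\{j-1,j\}$ with $M(x_2^j)\ge M(x_1^i)$ and $U(x_2^j)\le U(x_1^i)$. It follows that
$$M(x_2^j)\ge K_j,\qquad \varphi(U(x_2^j))\cdot\mathbf 1\{M(x_2^j)\le H\}\le W_{j-1}+W_j .$$
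If $Z_j>0$, then the cold replica has adopted $y_2^j$. In that case $K_{j+1}=M(y_2^j)$ and
$$f(y_2^j)\le f(y_1^j)\le f(x_1^j)\le f(x_2^j).$$
Lemma 2 with $x=x_2^j$ and $K=K_j$ now yields
$$\mathrm E_j[Z_j]\le a_j:=C\theta\,(1/N+W_{j-1}+W_j)+4e^{-c_0H/8}.$$
With $W_{-1}=0$, this also holds for $j=0$, by Lemma 2(a) and $M(x_2^0)>H$.

*Step 2: total progress.* Since $\theta q\le1/n$ and $\theta\le1$, we have $\theta J/N\le2c_1\ln n+o(1)$. Also $Je^{-c_0H/8}=o(1)$. By Lemma 3 and Markov's inequality, $\theta\sum_jW_j\le\sqrt{\ln n}$ with probability $1-o(1)$. In that event,
$$\sum_{j<J}a_j\le2Cc_1\ln n+O(\sqrt{\ln n}).$$
Because $e^z\le1+2z$ on $[0,1]$ and $a_j$ is determined at the start of epoch $j$, we have $\mathrm E_j[e^{Z_j-2a_j}]\le1$. Hence $\exp\big(\sum_{j<J}(Z_j-2a_j)\big)$ has expectation at most $1$. By Markov's inequality, its exponent is at most $\sqrt{\ln n}$ with probability $1-o(1)$. Altogether, with probability $1-o(1)$,
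$$\sum_{j<J}Z_j\le5Cc_1\ln n. \tag{12}$$

*Step 3: no large jumps.* Call epoch $j$ *exceptional* if $K_j\ge\sqrt N$ and one of its first $T$ hot updates results in a state with at most $c_0K_j/2$ metastable pairs. We have $K_j\le\min\{M(x_2^j),N/2\}$. If $K_j\ge\sqrt N$, then Lemma 1(iv) and (2), applied with $x=x_2^j$, give
$$\Pr\big(M(y(s))\le c_0K_j/2\big)\le e^{-c_0\sqrt N/8}\qquad\text{for all } s.$$
For an integer $t\ge1$, a Poisson variable with mean $t$ equals $t$ with probability at least $1/(e\sqrt t)$. Taking $s=t/n$, the corresponding probability after exactly $t$ updates is therefore at most $e\sqrt t\,e^{-c_0\sqrt N/8}$. A union bound over $t\le T$ and $j<J$ shows that, with probability $1-o(1)$, none of the first $J$ epochs is exceptional.

*Step 4: conclusion.* Assume that all the above events of probability $1-o(1)$ occur. We have $K_0=\Theta(N)$, so $K_0\ge\sqrt N$ for large $n$. Suppose that epoch $j$ ends within the first $T$ iterations and that $K_j\ge\sqrt N$.

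For all $i\le j$, epoch $i$ is not exceptional, so $1-Z_i\ge c_0/2$. This gives $-\ln(1-Z_i)\le Z_i/(1-Z_i)\le50Z_i$. By (12),
$$\ln(K_0/K_{j+1})\le250\,Cc_1\ln n=\frac{\alpha_0}{4}\ln n\le\frac14\ln N .$$
Thus $K_{j+1}\ge K_0N^{-1/4}\ge\sqrt N$ for large $n$.

By induction, $K_j\ge\sqrt N$ for every epoch that meets the first $T$ iterations. During these iterations, every state produced by a cold update contains a metastable pair by (6). The same holds for hot updates, since no epoch is exceptional. Migrations create no new states, so the optimum is not found. □

Combining the bounds gives the results announced in the introduction.

**Corollary 3.** *Consider Algorithm 1 with random initial states and with $\beta_1$ satisfying (5). Each of the following runtime statements holds with probability $1-o(1)$.*

*(a) Let $\delta_L<\delta_G$ be constants. For $q=1/n$ and $\beta_2=\ln(n)/\delta_G$, the runtime is $\Theta(n^{1+\delta_L/\delta_G}\log n)$, and no choice of $q$ and $\beta_2$ gives a smaller order. For constant $q\in(0,1)$ and $\beta_2=O(1)$, it is $\Theta(n^2\log n)$.*

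*(b) Let $\delta_G-\delta_L=O(1/\log n)$. For constant $q\in(0,1)$ and $\beta_2=O(1)$, the runtime is $\Theta(n^2\log n)$, and no choice of $q$ and $\beta_2$ gives a smaller order.*

*Proof.* Apply Theorems 3 and 4. In (b) we have $\gamma=O(1/\log n)$, so $n^{1+\alpha}=n^{2-\gamma}=\Theta(n^2)$. □

For a concrete exponential separation, take $\delta_L=1$ and $\delta_G=1+1/n$. All energies are multiples of $1/n$, so $\beta_1=3n\ln n$ satisfies (5). With $\beta_2=1$ and $q=1/2$, Algorithm 1 needs $\Theta(n^2\log n)$ evaluations with probability $1-o(1)$. By Corollary 1(c), every copy-free algorithm needs more than $2^{n/20}$ evaluations with probability exponentially close to one.

## 5 Conclusions

For fixed barriers, two replicas with asymmetric migration and a cold first replica optimize RuggedLandscape in $\Theta(n^{1+\delta_L/\delta_G}\log n)$ iterations when the other parameters are chosen optimally. This is polynomially faster than the $O(n^2\log n)$ bound of [Paixão et al.], which we showed to be tight for their parameters. The gain comes from giving the hot replica enough time to finish a barrier crossing, at a temperature where it has a constant chance of breaking no solved pair in that time.

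The analysis also identifies why the algorithm beats the Metropolis algorithm on this benchmark. For fixed barriers, using many temperatures and swapping them does not improve on the exponent of the best single temperature. The improvement requires copying, which lets the algorithm discard a failed exploration and retry from its best state.

Several questions remain open. Theorem 4 covers two replicas with a cold first replica, so it does not rule out gains from more replicas or from a warmer first replica. For $1/\ln n\ll\gamma\ll1$, our upper and lower bounds differ by a factor of up to $1/\gamma$. Finally, the tuned parameters depend on the barriers, and it would be useful to reach the same runtime with self-adjusting parameters.
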